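\documentclass{article}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\cL}{\mathcal L}
\newcommand{\bw}{\mathbf w}
\newcommand{\BM}{\mathsf W}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Nonstochastic Control in Continuous Time:\\ A Sharp Threshold for Unknown Nonlinear and Adversarial Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the control of an unknown system $\dot x=f(t,x,u)+w(t)$ along one trajectory, under adversarial perturbations and adversarial, possibly nonconvex, costs. The price of not knowing $f$ is decided by the smoothness $s$ of the perturbation and the controllability index $k$. If $s>k-\frac12$, a controller that samples polynomially fast has regret $\tilde O(\sqrt{T\log N})$ against the best stable policy among any $N$ candidates. This holds for unknown analytic nonlinear systems, and for unknown linear systems whose matrices an adversary varies smoothly, with no variation budget. If $s<k-\frac12$, then at every sampling rate the regret can be $\tilde\Omega(T^{2/3})$ in the first case and $\tilde\Omega(T)$ in the second. The main tool is a random probe that separates the dynamics from the perturbation in real time, without any model class.
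\end{abstract}

\section{Introduction}
A controller that does not know its plant observes only the sum of two effects: what the dynamics did, and what the perturbation did. Statistical theory tells them apart by treating the perturbation as noise. Hazan, Kakade and Singh \cite{hks} dropped this assumption. They posed the nonstochastic control problem for a general transition function, and obtained regret $O(T^{2/3})$ for linear time-invariant systems. For such systems, two matrices fitted in one long experiment describe the plant at all states and all times. This is no longer so if the plant is nonlinear, or if an adversary keeps changing it.

This paper determines {\bf when the dynamics and the perturbation can be separated in real time}. We work with a plant that evolves in continuous time,
\begin{equation}\label{e:plant}
\dot x(t)=f(t,x(t),u(t))+w(t),\qquad 0\le t\le T,
\end{equation}
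and a digital controller that chooses its own sampling period. Performance is measured by policy regret,
\[
\regret=\int_0^T c(t,x(t),u(t))\,dt-\min_{\pi}\int_0^T c(t,x^\pi(t),\pi(x^\pi(t)))\,dt .
\]
Here $x^\pi$ is the trajectory that the feedback policy $\pi$ would have produced under the same $f$ and $w$.

\medskip
\noindent\fbox{\parbox{0.98\textwidth}{
{\bf Nonstochastic Control in Continuous Time:} Knowing neither $f$ nor $w$, and observing only samples of the state and past costs, compete with the best stable policy from a class of size $N$, at a price logarithmic in $N$.}}
\smallskip

The answer changes abruptly at half a derivative below the controllability index.

\begin{theorem}[Informal Statement]
Let the system have controllability index $k$, and let $w$ be bounded in the H\"older class $C^s$.
\begin{enumerate}
\item If $s>k-\frac12$, then regret $\tilde O(\sqrt{T\log N})$ is attainable for unknown analytic dynamics $f(x,u)$. It is also attainable for unknown, smooth, adversarial dynamics $A(t)x+B(t)u$.
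\item If $s<k-\frac12$, then every algorithm, however fast it samples, can be forced to regret $\tilde\Omega(T^{2/3})$ in the first case, with $N=2$. It can be forced to regret $\tilde\Omega(T)$ in the second, with $N=O(T)$.
\end{enumerate}
\end{theorem}

The positive half rests on an identification theorem that needs no model class. Above the threshold, an arbitrarily faint random signal added to the control reveals both Jacobians of $f$ along the trajectory as it unfolds. If $f$ is time-invariant, it also reveals the perturbation itself. Time-varying dynamics need not vary slowly: they may change by a constant amount during every time constant of the plant. A fully actuated mechanical system has $k=2$, so there any perturbation with two bounded derivatives is above the threshold.

The algorithm pays for this with a sampling rate polynomial in $T$. Its identification step consists of linear filters and a pseudo-inverse. Its outer loop enumerates policies, and is not computationally efficient in general.

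\subsection{Technical Outline}
Suppose that the control takes a unit step. After time $h$, the state has moved by about $h^k$ in the direction that is hardest to reach. Over the same time, the perturbation departs from a polynomial by at most $h^s$. There is room for about $1/h$ steps per unit time, and giving them random signs gains a factor $\sqrt h$ against the adversary. The signal therefore wins when $h^k\gg h^{s+1/2}$.

Three further ideas turn this count into an algorithm. First, the nonlinear response to a probe can be much larger than the signal of order $h^k$. We avoid it by measuring jumps in the \emph{derivatives} of the state, with filters that annihilate all jumps of lower order. Second, the linearization changes along the trajectory, so these jumps are not the matrices $A^jB$ used in \cite{hks}. An identity for the step response converts them into the time-varying controllability matrix, and then into $\partial_xf$. Third, integrating $\partial_xf$ along the trajectory gives the change in $f$, and the remaining change in velocity is the change in $w$. Once $w$ is known, all policies can be simulated at once, with optimism where $f$ has not yet been seen.

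Below the threshold, the adversary can afford white noise integrated $k$ times. This hides $\partial_xf$ from probes at all frequencies simultaneously.

\subsection{Related Work}
\paragraph{Nonstochastic control of linear systems.}
Regret $\tilde O(\sqrt T)$ for known dynamics is due to \cite{agarwal}, and a continuous-time version appears in \cite{ctime}. For unknown time-invariant dynamics, the rate of \cite{hks} improves to $\tilde O(\sqrt T)$ with strongly convex costs \cite{simchowitz} or stochastic perturbations \cite{cassel}. For unknown time-varying dynamics, \cite{minasyan} show that regret against disturbance-based policies can be linear. Against state feedback, they give a bandit algorithm whose regret exponent tends to one as the dimension grows.

\paragraph{Unknown nonlinear systems.}
The $\sqrt T$ bound of \cite{kakade} assumes Gaussian noise and resets. The guarantee of \cite{lin} concerns local regret. The closest result on policy regret under adversarial perturbations is the $\tilde O(N^{1/3}T^{2/3})$ bound of \cite{li}, which also handles destabilizing candidates. These works fix a discrete time step. By using fast sampling and smoothness, we improve the exponent of $T$ and reduce the dependence on $N$ exponentially.

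\paragraph{System identification.}
Random inputs defeat arbitrary bounded noise in \cite{granichin,hks}, and the last step of our estimator is that of \cite{hks}. Fast or small probes are used to learn the local effect of the control in extremum seeking \cite{scheinker} and in \cite{ornik}. Annihilating polynomial perturbations is the basis of algebraic identification \cite{fliess}. The time-varying controllability matrix is from \cite{silverman}. We are not aware of an earlier threshold of the kind proved here.

\paragraph{Online learning.}
Our outer loop combines the perturbed leader of \cite{kalai} with a variant of the eluder dimension \cite{russo}. The $T^{2/3}$ lower bound adapts the multiscale noise of \cite{dekel}. The near-linear lower bound uses the fact that a wide Gaussian is almost uniform modulo a short period, as in \cite{bruna}.

\section{Problem Definition}
\subsection{The General Model}
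The state lies in a known compact convex set $\cX\subset\reals^m$, contained in a ball of radius $D$. Controls lie in $\cU=\{u\in\reals^n:\|u\|\le2\}$. Norms are Euclidean or operator norms. The horizon $T\ge2$ is an integer. The parameters $s,\gamma>0$ and $k,\kappa,D,G,W\ge1$ are known.

The learner chooses a period $h>0$. At each multiple of $h$ it observes the state and the cost functions of all earlier times. It then picks a control, possibly at random, and holds it for one period. The adversary fixes $f$, $w$ and $c$ beforehand.

Write $s=l+\alpha$, with $l$ an integer and $\alpha\in(0,1]$. Let $\|w\|_{C^s}$ be the largest of the uniform norms of $w,\dots,w^{(l)}$ and the $\alpha$-H\"older constant of $w^{(l)}$. Decreasing $s$ increases this norm by at most a factor of two.

\begin{assumption}\label{a:w}
The perturbation satisfies $\|w\|_{C^s}\le W$.
\end{assumption}

\begin{assumption}\label{a:c}
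The cost $c(t,\cdot):\cX\times\cU\to[0,1]$ is $G$-Lipschitz, and is measurable in $t$.
\end{assumption}

\begin{assumption}\label{a:f}
The map $f$ is $k+2$ times continuously differentiable near $[0,T]\times\cX\times\cU$. On this set, $f$ and these derivatives are bounded by $\kappa$. Moreover $x(0)\in\cX$, and $\cX$ is forward invariant for \eqref{e:plant} under all controls in $\cU$.
\end{assumption}

Invariance plays the role of the known stabilizing controller in \cite{hks}, which we regard as part of $f$.

\begin{definition}[Strong Controllability]
Along a solution $\bar x$ of \eqref{e:plant} with constant control $\bar u$, put
\[
A(t)=\partial_xf(t,\bar x(t),\bar u),\quad B(t)=\partial_uf(t,\bar x(t),\bar u),\quad K_0=B,\quad K_{j+1}=AK_j-\dot K_j .
\]
The system is $(k,\kappa)$-strongly controllable if, along every such solution in $\cX$ with $\|\bar u\|\le1$, the matrix $\mathcal C=[K_0,\dots,K_{k-1}]$ exists and satisfies $\|(\mathcal C\mathcal C^\top)^{-1}\|\le\kappa$.
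\end{definition}

For a linear time-invariant system $K_j=A^jB$, and this is the condition used in \cite{hks}.

\begin{assumption}\label{a:k}
The system is $(k,\kappa)$-strongly controllable.
\end{assumption}

\paragraph{Objective.}
A policy is a $\kappa$-Lipschitz map from $\cX$ to the unit ball of $\reals^n$. It is \emph{stable} if any two solutions in $\cX$ of $\dot y=f(t,y,\pi(y))+w(t)$ satisfy
\[
\|y(t)-y'(t)\|\le\kappa e^{-\gamma(t-t_0)}\|y(t_0)-y'(t_0)\|\qquad(t\ge t_0).
\]
The learner is given a set $\Pi$ of $N\ge2$ policies. At least one is stable, but the learner is not told which. The minimum in the regret is over the stable members of $\Pi$.

\subsection{Two Settings}
\paragraph{Setting A: unknown nonlinear dynamics.}
Here $f=f(x,u)$ belongs to a known closed class $\cF$ of $\kappa$-Lipschitz maps bounded by $\kappa$. A constant can be moved freely between $f$ and $w$, so we normalize $w(0)=0$.

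\paragraph{Setting B: adversarial linear dynamics.}
Here $f=A(t)x+B(t)u$. The matrices are restricted only by Assumptions \ref{a:f} and \ref{a:k}.

\section{Preliminaries}
\subsection{Surrogate Costs}
Call $[b,b+1]$ round $b$, and set
\[
H=\lceil\gamma^{-1}\ln(4\kappa^2GDT)\rceil,\qquad \Lambda=2\kappa G\,e^{2\kappa^2(H+1)} .
\]
Thus $\Lambda$ is polynomial in $T$. For the purpose of simulation, we extend vector fields, policies and costs outside $\cX$ by first projecting the state onto $\cX$.

\begin{definition}
For a vector field $g(t,x,u)$ and a round $b\ge H$, let
\[
\ell_b(\pi|g)=\sup\int_b^{b+1}c(t,y(t),\pi(y(t)))\,dt,
\]
where the supremum is over solutions of $\dot y=g(t,y,\pi(y))$ with $y(b-H)\in\cX$. For $b<H$, let $\ell_b(\pi|g)=0$.
\end{definition}

\subsection{Complexity of the Model Class}
\begin{definition}
Let $E_\eps(\cF)$ be the largest length of a sequence $z_1,z_2,\ldots\in\cX\times\cU$ with the following property. For each $i$, some $g,g'\in\cF$ satisfy $\|g(z_i)-g'(z_i)\|>\eps$ and $\|g(z_j)-g'(z_j)\|\le\eps^2$ for all $j<i$.
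\end{definition}

\section{The Algorithm}
Throughout the upper bound we assume $k-\frac12<s\le k$, decreasing $s$ if necessary. Put $\beta=s-k+\frac12$. Given a failure probability $\delta$ and an accuracy $\zeta$, with $1/\zeta$ an integer multiple of $k+1$, define
\[
\Delta=\zeta^2,\qquad a=\Delta^{k+1},\qquad Q=\Big\lceil\Big(a^{-3}\sqrt{\ln(T/(\zeta\delta))}\Big)^{1/\beta}\Big\rceil,\qquad h=\frac{a^2}{2(k+1)Q}.
\]
Each round is tiled by \emph{frames} $[t_p,t_{p+1}]$, where $t_p=p(k+1)\Delta$. Algorithm~\ref{alg:id} measures the dynamics during one frame. Algorithm~\ref{alg:main} uses these measurements to score all policies.

\begin{algorithm}[ht!]
\caption{Optimistic control via real-time identification.}
\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} tolerance $\eps$, epoch length $T_0$, rate $\lambda$. In Setting A, initialize $\cV=\cF$.
\FOR{each epoch}
\STATE Draw independent exponential variables $\xi_\pi$ of mean $1/\lambda$, and set $L(\pi)=0$, for $\pi\in\Pi$.
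\FOR{at most $T_0$ consecutive rounds $b$}
\STATE Choose $\pi_b$ minimizing $L(\pi)-\xi_\pi$.
\STATE In each frame $p$ of the round, run Algorithm~\ref{alg:id} with $\bar u_p=\pi_b(x(t_p))$. Write $z_p=(x(t_p),\bar u_p)$.
\STATE \textbf{Setting A:} let $\hat w(t)=\hat w_p$ on frame $p$, $\hat f_p=v_p-\hat w_p$, and $\hat\ell_b(\pi)=\inf_{g\in\cV}\ell_b(\pi|g+\hat w)$.
\STATE \textbf{Setting B:} let $\hat g(t,x,u)=v_p+\hat A_p(x-x(t_p))+\hat B_p(u-\bar u_p)$ on frame $p$, and $\hat\ell_b(\pi)=\ell_b(\pi|\hat g)$.
\STATE Add $\hat\ell_b(\pi)$ to $L(\pi)$ for all $\pi$.
\STATE In Setting A, call frame $p$ a \emph{surprise} if $\|g(z_p)-\hat f_p\|>2\eps$ for some $g\in\cV$.
\IF{the round contains a surprise}
\STATE For the first such $p$, keep only those $g\in\cV$ with $\|g(z_p)-\hat f_p\|\le\eps^2/2$. End the epoch.
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht!]
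\caption{System identification via random steps (frame $p$).}
\label{alg:id}
\begin{algorithmic}
\STATE \textbf{Input:} a control $\bar u_p$ with $\|\bar u_p\|\le1$. Apply it throughout the frame, except as stated below.
\FOR{$i=0,\dots,k$}
\STATE Divide the \emph{burst} $[t_p+i\Delta,\ t_p+i\Delta+a^2]$ into $Q$ windows of length $2(k+1)h$.
\FOR{each window, with midpoint $\tau$}
\STATE Draw $\eta$ uniformly from $\{\pm1\}^n$, and apply $\bar u_p+a\eta$ on the second half of the window.
\STATE Let $P_-$ and $P_+$ be the polynomials of degree at most $k+1$ that interpolate the $k+2$ state samples in the first and second half. Set $Z_j=(P_+-P_-)^{(j+1)}(\tau)$ for $0\le j\le k$.
\ENDFOR
\STATE Set $\tilde M_{j,i}=\frac1{aQ}\sum Z_j\eta^\top$, summing over the windows of the burst.
\ENDFOR
\STATE For $j+l\le k$, set $\hat M_{j,l}=\Delta^{-l}\sum_{i=0}^l(-1)^{l-i}\binom li\tilde M_{j,i}$. Form the block rows
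\[
C_0=\Big[\sum_{l=0}^{j}(-1)^l\tbinom{j+1}l\hat M_{j-l,l}\Big]_{j=0}^{k-1},\qquad
C_1=\Big[\sum_{l=0}^{j+1}(-1)^l\tbinom{j+1}l\hat M_{j+1-l,l}\Big]_{j=0}^{k-1}.
\]
\STATE Let $v_p$ and $v_p'$ be the difference quotients of $x$ over the first and last sampling period of the frame.
\STATE With $\hat w_0=0$, return $v_p$ and
\[
\hat A_p=C_1C_0^\dagger,\qquad \hat B_p=\hat M_{0,0},\qquad \hat w_{p+1}=\hat w_p+v_p'-v_p-\hat A_p\big(x(t_{p+1})-x(t_p)\big).
\]
\end{algorithmic}
\end{algorithm}

An infimum over an empty $\cV$ is taken to be $1$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{a:w}, \ref{a:c}, \ref{a:f} and \ref{a:k} hold with $s>k-\frac12$. Fix $\eps\le1/(\Lambda T)$. Let $E=E_\eps(\cF)$ in Setting A, and $E=0$ in Setting B. Take $T_0=\lceil T/(E+1)\rceil$, $\lambda=\sqrt{\ln N/(HT_0)}$, $\delta=1/T$, and $\zeta=\Theta(\eps^2/T)$ with a small enough constant. Then $1/h$ is polynomial in $T/\eps$, and Algorithm~\ref{alg:main} satisfies
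\[
\E\,\regret=O\Big(\sqrt{(E+1)\,H\,T\ln N}\Big),
\]
where the constant in this bound is absolute.
\end{theorem}

In Setting B the regret is thus $O(\sqrt{T\log N\log T})$, with no explicit dependence on the dimension. In Setting A, take $1/\eps$ polynomial in $T$. Lemma~\ref{l:eluder} and standard polynomial approximation give the following.
\begin{itemize}
\item If the coordinates of $f$ lie in the span of $d$ known bounded functions, then $E\le6d$.
\item If $\cF$ is uniformly bounded and holomorphic on a complex neighborhood of a box containing $\cX\times\cU$, then $E=O(\log^{m+n}T)$. The regret is $\tilde O(\sqrt{T\log N})$.
\item If $\cF$ is bounded in $C^r$ on such a box, with $r>4(m+n)$, the regret is $T^{1/2+O(1/r)}\sqrt{\log N}$.
\end{itemize}

\section{Regret Analysis}
Let $J_b$ and $J_b(\pi)$ be the costs of the learner and of policy $\pi$ in round $b$. By Theorem~\ref{thm:id} below and the choice of $\zeta$, the following hold in all frames, on an event $\mathcal G$ of probability at least $1-1/T$.
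\begin{enumerate}
\item[(G1)] $\|(x(t),u(t))-z_p\|\le\eps^2/(4\kappa^2)$ throughout frame $p$.
\item[(G2)] In Setting A, $\|\hat w(t)-w(t)\|\le\eps^2/2$ and $\|\hat f_p-f(z_p)\|\le\eps^2/2$.
\item[(G3)] In Setting B, $\|\hat g(t,\cdot)-f(t,\cdot)-w(t)\|\le\eps^2$ on $\cX\times\cU$.
\end{enumerate}
For (G3), note that an affine map is determined by its value and Jacobian at one point, and that $f+w$ changes by $O(\zeta)$ over a frame.

We compare the scores $\hat\ell_b$ with ideal scores that do not depend on the probes. These are $\ell_b^*(\pi)=\inf_{g\in\cV}\ell_b(\pi|g+w)$ in Setting A, and $\ell_b^*(\pi)=\ell_b(\pi|f+w)$ in Setting B. Call round $b$ \emph{settled} if rounds $b-H,\dots,b$ lie in one epoch, use one policy, and contain no surprise.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The regret is at most $T$, so we may assume $(E+1)H\le T$.

We first count epochs on $\mathcal G$. In Setting A, (G2) ensures that $f$ is never removed from $\cV$. A model that causes a surprise differs from $f$ by more than $\eps$ at the new point, and by at most $\eps^2$ at the points of all earlier updates. Hence at most $E$ epochs end with a surprise. In either setting there are at most $2E+2$ epochs.

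Fix an epoch and a stable policy $\pi$. Let $\pi_b^+$ be the minimizer of $L-\xi$ just after round $b$, and let $\nu$ be the number of rounds of the epoch with $\pi_b^+\ne\pi_b$. The be-the-leader inequality, which follows by induction for every sequence of losses, gives
\[
\sum_b\hat\ell_b(\pi_b)\le\nu+\sum_b\hat\ell_b(\pi_b^+)\le\nu+\max_{\pi'}\xi_{\pi'}+\sum_b\hat\ell_b(\pi).
\]
At most $H(\nu+1)+1$ rounds of the epoch are not settled, and each costs at most $1$. By Lemma~\ref{l:sim}, on $\mathcal G$,
\begin{equation}\label{e:epoch}
\sum_b\Big(J_b-J_b(\pi)-\frac7T\Big)\le\max_{\pi'}\xi_{\pi'}+(H+1)(\nu+1).
\end{equation}

It remains to bound $\nu$. Condition on the history before the epoch. This fixes $\cV$, and therefore fixes the ideal scores of the next $T_0$ rounds (or all remaining rounds, if fewer), computed with this $\cV$. Let $L_b^*$ be their sum from the start of the epoch up to, but excluding, round $b$. Let $\nu'$ count those of these rounds in which the two smallest values of $L_b^*-\xi$ are within $3$ of each other.

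On $\mathcal G$, the actual sums $L$ are within $1$ of $L_b^*$. An ideal gap above $3$ thus gives an actual gap above $1$, and the leader cannot change in that round. Hence $\nu\le\nu'$. Given the identity of the ideal leader and all other $\xi_{\pi'}$, the ideal gap is stochastically at least an exponential variable of mean $1/\lambda$, by memorylessness. So $\E\nu'\le3\lambda T_0$. Also $\E\max_{\pi'}\xi_{\pi'}\le(1+\ln N)/\lambda$. Neither estimate conditions on $\mathcal G$.

Sum \eqref{e:epoch} over the first $2E+2$ epochs, and add $1$ for the complement of $\mathcal G$:
\[
\E\,\regret\le(2E+2)\Big(\frac{1+\ln N}\lambda+(H+1)(3\lambda T_0+1)\Big)+8 .
\]
Substituting $\lambda$ and $T_0$ completes the proof.
\end{proof}

The next lemma says that the scores are optimistic for every stable policy, while the learner pays little more than the score of the policy it plays.

\begin{lemma}[Simulation Lemma]\label{l:sim}
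On $\mathcal G$:
\begin{enumerate}
\item $|\hat\ell_b(\pi)-\ell_b^*(\pi)|\le1/T$ for all $b$ and $\pi$;
\item $\ell_b^*(\pi)\le J_b(\pi)+1/T$ for all $b$ and all stable $\pi$;
\item $J_b\le\ell_b^*(\pi_b)+4/T$ in every settled round.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $g$ be $\kappa$-Lipschitz in $(x,u)$. Under a policy $\pi$, the closed-loop field is $2\kappa^2$-Lipschitz and the cost is $2\kappa G$-Lipschitz. Say that a path $y$ has \emph{defect} $\rho$ if $\|\dot y-g(t,y,\pi(y))\|\le\rho$ almost everywhere on $[b-H,b+1]$. By Gr\"onwall's inequality, its cost under $\pi$ in round $b$ is then within $\Lambda\rho$ of the cost of the exact solution with the same initial point.

For the first claim, a solution for $g+\hat w$ has defect $\eps^2$ with respect to $g+w$, by (G2). The same holds for $\hat g$ and $f+w$, by (G3). Since $\Lambda\eps^2\le1/T$, the claim follows on taking suprema and infima.

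For the second claim, we may assume $b\ge H$, and we have $\ell_b^*(\pi)\le\ell_b(\pi|f+w)$. By stability, every solution started in $\cX$ at time $b-H$ is within $2\kappa De^{-\gamma H}$ of $x^\pi$ during round $b$. The costs differ by at most $4\kappa^2GDe^{-\gamma H}\le1/T$.

For the third claim, write $\pi=\pi_b$. By (G1), both $\|u-\pi(x)\|$ and $\|(x,\pi(x))-z_p\|$ are at most $\eps^2/(2\kappa)$ on frame $p$. In Setting A there is no surprise, so $\|g(z_p)-f(z_p)\|\le2\eps+\eps^2/2$ for all $g\in\cV$. Therefore
\[
\|f(x,u)-g(x,\pi(x))\|\le2\eps+\tfrac32\eps^2\le3\eps .
\]
The actual trajectory thus has defect $3\eps$ with respect to $g+w$, for every $g\in\cV$. In Setting B it has defect $\eps^2$ with respect to $f+w$. Finally, replacing $\pi(x)$ by $u$ changes the cost by at most $G\eps^2\le1/T$.
\end{proof}

Changing $\pi$ by $\eps/\kappa$ in the uniform norm changes $\ell_b(\pi|f+w)$ by at most $2/T$, by the same argument. So Theorem~\ref{thm:main} extends to infinite classes, with $N$ the size of such a net. For linear policies, $\ln N=O(mn\log T)$.

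\begin{lemma}[Few Surprises]\label{l:eluder}
Let $V$ be a $d$-dimensional space of bounded real functions on $\cX\times\cU$. Suppose that every $g\in\cF$ is uniformly within $\eps^2$ of a map with coordinates in $V$. If $\eps\le\min\{1/(4\kappa),1/(36d^2)\}$, then $E_\eps(\cF)\le6d$.
\end{lemma}
\begin{proof}
Given a sequence $z_1,\dots,z_E$ as in the definition, consider the symmetric convex bodies
\[
\mathcal P_i=\{v\in V:\ \|v\|_\infty\le3\kappa,\ |v(z_j)|\le3\eps^2\text{ for all }j<i\}.
\]
Approximate the pair $g,g'$ associated with $z_i$, and project the difference on a suitable unit vector. This gives $v\in\mathcal P_i$ with $v(z_i)\ge\eps/2$.

Slice $\mathcal P_i$ according to the value at $z_i$, and let $\Sigma$ be the volume of the central slice. By Brunn's theorem this slice is the largest, so $\mathrm{vol}(\mathcal P_{i+1})\le6\eps^2\Sigma$. The double cone over it with apexes $\pm v$ gives $\mathrm{vol}(\mathcal P_i)\ge\eps\Sigma/d$. The volume therefore shrinks by a factor $6d\eps\le\sqrt\eps$ at each step. But $\mathcal P_{E+1}\supset\eps^3\mathcal P_1$, so $\eps^{3d}\le\eps^{E/2}$.
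\end{proof}

\section{System Identification via Random Steps}
In this section $f(t,x,u)$ may be both nonlinear and time-varying. Implicit constants depend only on $k,m,n,\kappa,W$.

\begin{theorem}[Real-Time Recovery]\label{thm:id}
Suppose that Assumptions \ref{a:w}, \ref{a:f} and \ref{a:k} hold with $s>k-\frac12$, and that $\zeta$ is below a small constant. Run Algorithm~\ref{alg:id} in every frame, with adaptively chosen $\bar u_p$. With probability at least $1-\delta$, the following hold for every frame $p$ and all $t\in[t_p,t_{p+1})$.
\begin{enumerate}
\item $\|(x(t),u(t))-z_p\|=O(\zeta)$ and $\|v_p-f(t_p,z_p)-w(t_p)\|=O(\zeta)$.
\item $\|\hat A_p-\partial_xf(t_p,z_p)\|=O(\zeta)$ and $\|\hat B_p-\partial_uf(t_p,z_p)\|=O(\zeta)$.
\item If $f$ is time-invariant and $w(0)=0$, then $\|\hat w_p-w(t)\|=O(\zeta T)$.
\end{enumerate}
\end{theorem}

We first describe what the probes measure. Let $\bw(t)=(w(t),\dots,w^{(k-1)}(t))$. This function is bounded and $\frac12$-H\"older. Define functions of $(t,x,u,\bw)$ by
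\[
F_0=f,\qquad F_{j+1}=\partial_tF_j+\partial_xF_j\,(f+\bw_0)+\sum_{i<j}\partial_{\bw_i}F_j\,\bw_{i+1}\qquad(0\le j<k).
\]
Each $F_j$ is a polynomial in $\bw_0,\dots,\bw_{j-1}$ and in the derivatives of $f$ of order at most $j$. It therefore has two bounded derivatives. Along any solution with constant control $u$,
\begin{equation}\label{e:F}
\frac{d^j}{dt^j}f(t,x(t),u)=F_j(t,x(t),u,\bw(t))\qquad(0\le j\le k).
\end{equation}
Since $s\le k$, such a solution is bounded in $C^{s+1}$, apart from its constant term.

Fix a frame and write $\bar u=\bar u_p$. Let $\bar x$ be the solution from $x(t_p)$ with constant control $\bar u$. Gr\"onwall's inequality gives $\|x-\bar x\|=O(a)$ on the frame. The probes measure the matrices
\[
M_j(t)=\partial_uF_j(t,\bar x(t),\bar u,\bw(t))\qquad(0\le j\le k).
\]

\begin{proof}[Proof of Theorem~\ref{thm:id}]
The speed is bounded, frames have length $O(\Delta)$, and probes have size $O(a)$. The control equals $\bar u_p$ during the first and last sampling period of the frame, and $w$ is $\frac12$-H\"older. Hence, up to errors $O(\sqrt h)=O(\zeta\Delta)$,
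\begin{equation}\label{e:v}
v_p=f(t_p,x(t_p),\bar u_p)+w(t_p),\qquad v_p'=f(t_{p+1},x(t_{p+1}),\bar u_p)+w(t_{p+1}).
\end{equation}
This proves the first claim.

By Lemma~\ref{l:moment}, $\tilde M_{j,i}=M_j(t_p+i\Delta)+O(a)$. An exact difference quotient of order $l$ is an average of the $l$-th derivative. By Lemma~\ref{l:identity}, $M_j^{(l)}$ is $\frac12$-H\"older when $j+l\le k$. Therefore
\[
\hat M_{j,l}=M_j^{(l)}(t_p)+O(\sqrt\Delta+a\Delta^{-k})=M_j^{(l)}(t_p)+O(\zeta).
\]
The identities of Lemma~\ref{l:identity} now give $C_0=\mathcal C+O(\zeta)$ and $C_1=A\mathcal C+O(\zeta)$, with $A$ and $\mathcal C$ evaluated at $t_p$. By Assumption~\ref{a:k}, for small $\zeta$ the matrix $C_0$ has full row rank and $\|C_0^\dagger\|=O(1)$. So $\hat A_p-A=(C_1-AC_0)C_0^\dagger=O(\zeta)$. Since $M_0=B$, the second claim follows.

If $f$ is time-invariant, then
\[
f(x(t_{p+1}),\bar u_p)-f(x(t_p),\bar u_p)=\hat A_p\big(x(t_{p+1})-x(t_p)\big)+O(\zeta\Delta+\Delta^2).
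\]
With \eqref{e:v}, this gives $\hat w_{p+1}-\hat w_p=w(t_{p+1})-w(t_p)+O(\zeta\Delta)$. There are at most $T/\Delta$ frames, and $w$ moves by $O(\zeta)$ within each. This proves the third claim.
\end{proof}

\subsection{Step 1: Recovery of the Jumps}
\begin{lemma}\label{l:moment}
With probability at least $1-\delta$, we have $\|\tilde M_{j,i}-M_j(t_p+i\Delta)\|=O(a)$ in all frames, for all $0\le i,j\le k$.
\end{lemma}
\begin{proof}
Consider a window with midpoint $\tau$, in the burst that starts at time $t'$. Let $x^0$ be the trajectory on this window if its probe is omitted, and write $x=x^0+e$. The path $x^0$ is determined before $\eta$ is drawn, because $f$ and $w$ are fixed in advance.

The statistic $Z_j$ is a linear combination of samples, with weights $O(h^{-j-1})$. It vanishes on polynomials of degree at most $k+1$. On the window, $x^0$ is within $O(h^{s+1})$ of such a polynomial. So its contribution $R_j$ to $Z_j$ satisfies
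\[
\|R_j\|=O(h^{s-j})=O(h^{s-k}).
\]

The path $e$ vanishes up to time $\tau$. On the second half of the window $\|e\|=O(ah)=O(a^2)$, and the perturbation cancels from $\dot e$. By \eqref{e:F}, for $0\le j\le k$,
\begin{align*}
e^{(j+1)}(t)&=F_j(t,x(t),\bar u+a\eta,\bw(t))-F_j(t,x^0(t),\bar u,\bw(t))\\
&=aM_j(t')\eta+O(a^2).
\end{align*}
The second line uses $|t-t'|\le a^2$, $\|\bw(t)-\bw(t')\|=O(a)$ and $\|x^0(t)-\bar x(t')\|=O(a)$. In particular, $e^{(k+1)}$ oscillates by $O(a^2)$. So on the second half, $e$ is within $O(a^2h^{k+1})$ of its one-sided Taylor polynomial of degree $k+1$ at $\tau$. Interpolation reproduces that polynomial exactly. Hence
\[
Z_j=aM_j(t')\eta+R_j+O(a^2).
\]
Averaging over the burst,
\[
\tilde M_{j,i}-M_j(t')=M_j(t')\,\frac1Q\sum(\eta\eta^\top-I)+\frac1{aQ}\sum R_j\eta^\top+O(a).
\]
Both sums are martingales. Apply Azuma's inequality to each entry, and take a union bound over the $T/\Delta$ bursts. With probability at least $1-\delta$, the first two terms are always at most a constant times
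\[
\frac{h^{s-k}}{a}\sqrt{\frac{\ln(T/(\zeta\delta))}Q}=O\Big(\frac{h^\beta}{a^2}\sqrt{\ln(T/(\zeta\delta))}\Big)=O(a).
\]
Here we used $hQ=\Theta(a^2)$, then $h\le1/Q$ and the choice of $Q$.
\end{proof}

\subsection{Step 2: Recovery of the Jacobians}
\begin{lemma}\label{l:identity}
For $j+l\le k$, the derivative $M_j^{(l)}$ exists on the frame and is bounded in $C^{1/2}$. For $0\le j<k$,
\[
K_j=\sum_{l=0}^{j}(-1)^l\binom{j+1}lM_{j-l}^{(l)},\qquad
AK_j=\sum_{l=0}^{j+1}(-1)^l\binom{j+1}lM_{j+1-l}^{(l)} .
\]
\end{lemma}
\begin{proof}
Along $\bar x$, the matrices $A$ and $B$ are bounded in $C^{k+1/2}$. Let $\dot\Phi=A\Phi$ with $\Phi(t_p)=I$, and define the step response
\[
S(t,\tau)=\Phi(t)\int_\tau^t\Phi(r)^{-1}B(r)\,dr .
\]
Its partial derivatives of order at most $k+1$ are bounded in $C^{1/2}$.

For $t\ge\tau$, $S(t,\tau)$ is the derivative at $u=\bar u$ of the solution started from $\bar x(\tau)$ at time $\tau$ with constant control $u$. Differentiate \eqref{e:F}, in integrated form, with respect to $u$. This gives $\partial_t^{j+1}S=\partial_xF_j\,S+\partial_uF_j$. Since $S$ vanishes on the diagonal $t=\tau$, we get $M_j=\partial_t^{j+1}S$ there. The derivative along the diagonal is $\partial_t+\partial_\tau$, so
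\[
M_j^{(l)}=(\partial_t+\partial_\tau)^l\,\partial_t^{j+1}S\,\big|_{t=\tau}.
\]
This proves the regularity claim.

The recursion for $K_j$ says that $-\frac d{d\tau}(\Phi^{-1}K_j)=\Phi^{-1}K_{j+1}$. Therefore $(-\partial_\tau)^{j+1}S=\Phi(t)\Phi(\tau)^{-1}K_j(\tau)$. On the diagonal,
\[
K_j=(-\partial_\tau)^{j+1}S,\qquad AK_j=\partial_t(-\partial_\tau)^{j+1}S .
\]
Substitute $-\partial_\tau=\partial_t-(\partial_t+\partial_\tau)$ and expand. In the first expansion, the term $(\partial_t+\partial_\tau)^{j+1}S$ vanishes on the diagonal.
\end{proof}

\section{Lower Bounds}
\begin{theorem}\label{thm:lower}
Let $k\ge1$ and $0<s<k-\frac12$. For all large $T$ and every randomized learner, with any sampling period, there are instances of the following two kinds. They satisfy Assumptions \ref{a:w}, \ref{a:c}, \ref{a:f} and \ref{a:k}, with $\kappa,\gamma^{-1},D,G,W$ bounded in terms of $k$.
\begin{enumerate}
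\item[(A)] In Setting A, with $\cF$ a pair of linear systems of dimension $k+1$, $N=2$, and a fixed convex cost:
\[\E\,\regret=\Omega\big(T^{2/3}/\log^{4/3}T\big).\]
\item[(B)] In Setting B, with dimension $O(\log T)$ and $N=20T$:
\[\E\,\regret=\Omega\big(T/\log^2T\big).\]
\end{enumerate}
\end{theorem}

For the same classes with $s>k-\frac12$, Theorem~\ref{thm:main} gives regret $O(\sqrt T\log T)$. In this section, constants depend only on $k$ and $s$.

Both proofs use the following system, started at zero. Its states are $r_1,\dots,r_k\in\reals^d$ and $y\in\reals$, and its control is $(u,u')\in\cU\subset\reals^d\times\reals$:
\begin{equation}\label{e:chain}
\dot r_1=-r_1+u,\qquad \dot r_i=-r_i+r_{i-1}\ \ (2\le i\le k),\qquad \dot y=-y+\langle\theta(t),r_k\rangle+u'+w .
\end{equation}
Suppose that $\|\theta\|\le1$, $|w|\le1$, and the first $k+2$ derivatives of $\theta$ are $O(1)$. Then $\cX=\{\|r_i\|\le2,\ |y|\le5\}$ is invariant. The system is $(k,O(1))$-strongly controllable: the columns of $\mathcal C$ belonging to $u$, together with the first column belonging to $u'$, form a block triangular matrix with bounded inverse. Every constant policy is stable with $\gamma=\frac12$.

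Let $\cL=(1+d/dt)^{-k}$, with zero initial conditions, so that $r_k=\cL u$. This filter maps bounded functions boundedly into $C^k$. If $\BM$ is a Brownian motion, then $\cL\dot\BM$ is an Ornstein--Uhlenbeck process filtered $k-1$ more times. On intervals of bounded length, the $C^\alpha$ norm of an Ornstein--Uhlenbeck process has Gaussian tails for each $\alpha<\frac12$, by Fernique's theorem. A union bound gives
\begin{equation}\label{e:gauss}
\|\cL\dot\BM\|_{C^s}=O(\sqrt{\log T})\quad\text{on }[0,T],\text{ with probability at least }1-T^{-2}.
\end{equation}
We extend the learner arbitrarily to observations outside $\cX$.

\subsection{Time-Invariant Dynamics}
\begin{proof}[Proof of Theorem~\ref{thm:lower}(A)]
Take $d=1$ and a constant $\theta=\pm\vartheta$. The two policies are $(u,u')\equiv(\pm1,0)$, and the cost is $(5+y+|u'|+|u-r_1|)/16$. Let $V(t)=\int_0^t|\dot r_1|$.

Compare the learner with the policy $u\equiv-\mathrm{sign}\,\theta$. This policy has $V(T)\le1$ and $\theta\int_0^Tr_k\le-\vartheta(T-k)$. The difference of the two $y$-coordinates does not involve $w$, and is bounded by $5$. Integrating its equation and using $u'+|u'|\ge0$ gives, for every $w$,
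\begin{equation}\label{e:lower}
16\,\regret\ge\vartheta T+\theta\int_0^Tr_k\,dt+V(T)-k-6,\qquad |\regret|\le T .
\end{equation}

\emph{The perturbation.} Let $L=\lceil\log_2T\rceil$ and $\lambda_j=2^{-j}$. Take independent Brownian motions $\BM_*,\BM_0,\dots,\BM_L$, and set
\[
dO_j=-\lambda_jO_j\,dt+\sqrt{\lambda_j}\,d\BM_j,\quad O_j(0)=0,\qquad w=\sigma\cL\Big(\dot\BM_*+\sum_{j=0}^LO_j\Big).
\]
Each $O_j$ is a slowed copy of $O_0$ in law, so it is $O(\sqrt{\log T})$ on $[0,T]$ with probability at least $1-T^{-2}$. By \eqref{e:gauss}, some $\sigma=\Theta(\log^{-3/2}T)$ ensures $\|w\|_{C^s}\le1$ with probability at least $1-1/T$.

\emph{Hiding the signal.} Define $p_j$ by $\dot p_j=-\lambda_jp_j+\dot r_1$ and $p_j(0)=0$. Then $|p_j|\le4$ and $\int_0^t|p_j|\le V(t)/\lambda_j$. Decompose $r_1=\sum_{j=0}^Lq_j$, where
\[
q_0=p_0,\qquad q_j=p_j-p_{j-1}\ \ (0<j<L),\qquad q_L=r_1-p_{L-1}.
\]
Put $\phi_*=\dot r_1$ and $\phi_j=(\dot q_j+\lambda_jq_j)/\sqrt{\lambda_j}$. Direct computation gives
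\[
\phi_0=\dot r_1,\qquad\phi_j=\sqrt{\lambda_j}\,p_{j-1}\ \ (0<j<L),\qquad\phi_L=\sqrt{\lambda_L}\,(r_1+p_{L-1}).
\]
Since $|\dot r_1|\le4$, it follows that $\int_0^t\|\phi\|^2\le8LV(t)+36$. Adding the drift $\phi$ to the Brownian motions adds $q_j$ to $O_j$. It therefore adds $\sigma\cL(\dot r_1+r_1)=\sigma r_k$ to $w$.

\emph{Change of measure.} Run the learner with $\theta=0$, and stop at time $T$ or when $V$ reaches $2\vartheta T$, whichever is first. The drift $\phi$ is bounded and adapted. Tilt the measure by Girsanov's theorem so that the Brownian motions acquire the drift $(\theta/\sigma)\phi$ until the stopping time. The stopped path then has the law of a stopped run with parameter $\theta$. The relative entropy between the two measures is at most
\[
\frac{\vartheta^2}{2\sigma^2}\,(16L\vartheta T+36).
\]
This is at most $1/32$ for a suitable $\vartheta=\Theta(T^{-1/3}\log^{-4/3}T)$. By Pinsker's inequality, the stopped runs for $\theta=\vartheta$ and $\theta=-\vartheta$ are within $1/4$ in total variation.

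Let $X=\frac1T\int_0^Tr_k\,dt$ if $V(T)<2\vartheta T$, and $X=0$ otherwise. This is a function of the stopped run with $|X|\le2$, so its two expectations differ by at most $1$. In both cases of its definition, \eqref{e:lower} gives
\[
16\,\regret\ge\vartheta T+\theta TX-k-6 .
\]
Averaged over the sign of $\theta$, the expectation of the right side is at least $\vartheta T/2-k-6$. The event $\|w\|_{C^s}>1$ contributes at most $1$ to the expected regret. So some sign and some fixed admissible $w$ force expected regret $\Omega(\vartheta T)$.
\end{proof}

This example also shows that randomization is necessary for all $s\le k$. Run a deterministic learner with $\theta=0$ and $w=0$, and record $r_k$. For a small constant $\vartheta$, both instances with $\theta=\pm\vartheta$ and $w=-\theta r_k$ are admissible, and both reproduce that run. By \eqref{e:lower}, one of them forces regret $\Omega(T)$.

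\subsection{Adversarial Dynamics}
\begin{proof}[Proof of Theorem~\ref{thm:lower}(B)]
Choose $N=20T$ unit vectors $v\in\reals^d$ at pairwise distance at least $1$, with $d=O(\log T)$. The policies are $(u,u')\equiv(v,0)$. Write $r_k^v$ and $y^v$ for their trajectories.

\emph{The instance.} Fix a nonzero smooth function $\psi$ with values in $[0,1]$ and support in $(0,1)$. In round $b$, let $\theta(t)=\psi(t-b)\theta_b$, where the $\theta_b\sim\mathcal N(0,\rho^2I)$ are independent. Let $w=\sigma\cL\dot\BM$. Take both $\rho$ and $\sigma$ of order $1/\sqrt{\log T}$, with small constants. Then the event
\[
\mathcal E=\{\|w\|_{C^s}\le1\text{ and }\|\theta_b\|\le1\text{ for all }b\}
\]
has probability at least $1-1/T$.

Let $\omega=\Theta(\log T)$ with a large constant, and $\iota=1/(120\omega)$. For $0\le b\le T-2$, the cost during $[b+1,b+1+\iota]$ is
\[
\frac{1-\cos(\omega y-\varphi_b)}{2\omega}.
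\]
At other times it is zero. Under a reference law $P_0$, the phases $\varphi_b\in[0,2\pi)$ are uniform and independent of everything else. Define $P_v$ by
\begin{equation}\label{e:ratio}
\frac{dP_v}{dP_0}=\prod_b\big(1+\cos(\omega y^v(b+1)-\varphi_b)\big).
\end{equation}
The path $y^v$ depends only on $(\theta,w)$. So $P_v$ describes an instance drawn in advance, with the same law of $(\theta,w)$ as $P_0$.

\emph{The learner's uncertainty.} In round $b$, put $\chi=(1+d/dt)^k\big(\psi(t-b)r_k\big)$, which has norm $O(1)$. Define
\[
dY=\langle\theta_b,\chi\rangle\,dt+\sigma\,d\BM .
\]
Then $\langle\theta(t),r_k\rangle+w=\cL\dot Y$. By induction over sampling periods, the learner's trajectory is a causal function of $Y$, the phases and the learner's coins. Let $\mathcal O$ denote these three objects over the whole horizon.

Under $P_0$, Girsanov's formula shows that the log-likelihood of $(\theta_b)_b$ given $\mathcal O$ is
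\[
\sigma^{-2}\sum_b\Big(\Big\langle\theta_b,\int_b^{b+1}\chi\,dY\Big\rangle-\frac12\int_b^{b+1}\langle\theta_b,\chi\rangle^2dt\Big).
\]
Given $\mathcal O$, the $\theta_b$ are therefore independent Gaussians. If $\rho/\sigma$ is a small enough constant, their covariances satisfy
\[
\Big(\rho^{-2}I+\sigma^{-2}\int_b^{b+1}\chi\chi^\top dt\Big)^{-1}\succeq\frac{\rho^2}2I .
\]

\emph{The phases hide $v$.} Subtracting the equations for $y^v$ and $y$ gives
\[
y^v(b+1)=\sum_{i\le b}e^{i-b}\langle\theta_i,g_i(v)\rangle+(\text{a function of }\mathcal O),\qquad
g_i(v)=\int_i^{i+1}e^{t-i-1}\psi(t-i)(r_k^v-r_k)\,dt .
\]
The path $r_k^v$ equals $v$ times a scalar function that is increasing and positive for $t>0$. Hence $\|g_i(v)-g_i(v')\|\ge\mu$ for $v\ne v'$, with a constant $\mu>0$. Say that $v$ is \emph{hit} if $\|g_i(v)\|<\mu/2$ for some $i$. This event is determined by $\mathcal O$, and each round hits at most one vector. We can therefore fix $v$ with $P_0(v\text{ is hit})\le T/N=1/20$.

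Suppose that $v$ is not hit. Given $\mathcal O$ and $\theta_0,\dots,\theta_{b-1}$, the variable $y^v(b+1)$ is Gaussian with variance at least $\rho^2\mu^2/8$. The conditional expectation of the $b$-th factor in \eqref{e:ratio} is then at least
\[
1-e^{-\omega^2\rho^2\mu^2/16}\ge1-T^{-2}.
\]
The factors are nonnegative, and given $\mathcal O$ the $b$-th depends only on $\theta_0,\dots,\theta_b$. Integrating out the $\theta_b$ from last to first gives
\begin{equation}\label{e:hide}
\E_0\Big[\frac{dP_v}{dP_0}\,\Big|\,\mathcal O\Big]\ge1-\frac1T\qquad\text{whenever $v$ is not hit.}
\end{equation}

\emph{The regret.} Let $\Gamma\in[0,1]$ be the average over $b$ of $\frac12(1-\cos(\omega y(b+1)-\varphi_b))$. Define $\Gamma^v$ in the same way from $y^v$. Under $P_0$, $y(b+1)$ is independent of $\varphi_b$, so $\E_0\Gamma=\frac12$. Since $\Gamma$ is a function of $\mathcal O$, \eqref{e:hide} gives $\E_v\Gamma\ge\frac12-\frac1{20}-\frac1T$. On the other hand, \eqref{e:ratio} gives $\E_v\Gamma^v=\frac14$.

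So for large $T$, some fixed instance in $\mathcal E$ has $\E[\Gamma-\Gamma^v]\ge\frac16$, where the expectation is over the learner's coins. On $\mathcal E$ we have $|\dot y|,|\dot y^v|\le10$. For this instance,
\[
\E\,\regret\ge\frac{(T-1)\iota}\omega\Big(\frac16-10\omega\iota\Big)=\frac{T-1}{1440\,\omega^2}.\qedhere
\]
\end{proof}

\section{Conclusions}
In continuous time, the smoothness $k-\frac12$ separates two regimes of nonstochastic control. Above it, a faint random probe disentangles the dynamics from the perturbation as they act, and $\tilde O(\sqrt{T\log N})$ regret is possible for unknown analytic systems and for adversarially varying linear ones. Below it, no sampling rate restores this guarantee. We have not settled the endpoint $s=k-\frac12$. Nor have we optimized the sampling rate, whose exponent grows with $k$, $\kappa^2/\gamma$ and $1/\beta$. The optimal regret at a prescribed sampling rate and sensor accuracy remains open.

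\end{document}
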